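# How Many Biases Do GNNs Actually Need? From Counting Walks to Weisfeiler–Leman

Claude

*Autonomous unpublished manuscript*

## Abstract

On graphs without node features, the Graph Isomorphism Network (GIN) can match the Weisfeiler–Leman (WL) test. Without its biases, the same ReLU model only counts walks. In this paper, we ask how many nonzero biases are needed to close this gap when depth and width are unrestricted. We answer the question for every fixed value $\epsilon>-1$ of the model's self-weight parameter. If $\epsilon$ is not an integer, one scalar bias in the entire network is necessary and sufficient. For rational non-integer $\epsilon$, it costs no extra layers. If $\epsilon$ is an integer, as in the standard GIN-$0$, then $\Theta(n)$ biases are necessary and sufficient on graphs with $n$ nodes. In that case, every additional bias separates a pair of nodes that no amount of depth or width could separate before, even on connected graphs of bounded degree. A linear lower bound also holds for GCN. Finally, we show that a connected graph can require more than one bias only if two of its nodes have proportional but unequal walk counts.

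## 1 Introduction

Message passing neural networks (MPNNs) are a standard tool for learning from molecules, social networks and other relational data. They are usually measured against the WL test. An MPNN cannot separate nodes that WL does not separate, and suitable MPNNs, including GIN, attain this bound [2, 3].

Nikolentzos, Chatzianastasis and Vazirgiannis [1] gave a very different account of these models. If all nodes start with the same feature, the $k$-th layer of GIN-$0$ encodes a single number per node, namely its number of walks of length $k$. The $k$-th layer of GCN encodes a normalized version of that number. Their analysis sets all biases to zero, an assumption they describe as mild and support with experiments on trained models.

Walk counts are strictly weaker than WL [10]. The difference between the two accounts therefore comes entirely from the biases, and it is natural to ask how many of them it takes. A layer without biases is positively homogeneous, so it is linear as long as all representations point in the same direction. One bias is enough to make them point in different directions, after which every later layer can act nonlinearly. This suggests that one bias, followed by enough layers, might always recover WL.

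In this paper, we show that this is true for GIN-$\epsilon$ exactly when $\epsilon$ is not an integer. For GIN-$0$ and GCN, we construct graphs in which each biased layer advances a piece of information by one step, while arbitrarily many unbiased layers cannot advance it at all. These models need a linear number of biased layers. We also trace this obstruction to a property of the walk counts studied in [1].

## 2 Related Work

The equivalence between MPNNs and WL is due to Xu et al. [2] and Morris et al. [3]. Later work reduced the width needed for the simulation [6, 7]. The construction closest to ours is that of Geerts et al. [5], who simulate each round of WL by one ReLU layer with a self-weight strictly between $0$ and $1$ and a bias. The idea of using a non-integer self-weight to tell a node from its neighbors comes from [2, 5], and our Lemma 1 is a homogeneous version of the triangular-matrix argument in [3, 5]. The simulations in [3, 5] use biases in every round. We reduce their number to one for non-integer self-weights, and we show that no such reduction is possible for integer ones. The activation matters here: with an analytic non-polynomial activation, no bias is needed [7].

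Bias-free ReLU networks have been studied for vector inputs [8], and bias-free GNNs have been proposed as a way to obtain scale invariance [9]. Powers and Sulaiman [10] separated walk counts from color refinement, and Verbitsky and Zhukovskii [11] refined this comparison. Combined with [1], their examples show that at least one bias is needed. We know of no earlier result showing that two are ever needed. Our treatment of walk counts as linear recurrence sequences follows [12], and the twisted gluing in our graph-level bound is in the spirit of Cai, Fürer and Immerman [13].

## 3 Preliminaries

### 3.1 Notation

Let $G=(V,E)$ be a finite simple undirected graph with $n$ nodes and adjacency matrix $\mathbf A$. It may be disconnected, so a finite collection of graphs can be treated as its disjoint union. We write $d(v)$ for the degree of $v$ and $\mathcal N^+(v)$ for its closed neighborhood, and we set $d^+(v)=d(v)+1$ and $\mathbf D=\operatorname{diag}(d^+)$. Functions on $V$ are identified with vectors. The vectors $\mathbf 1$, $\mathbf 1_T$ and $e_v$ are the indicators of $V$, of a set $T$ and of a node $v$. Angle brackets denote linear span.

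WL starts with one color. Two nodes share a color after round $k+1$ if they share a color after round $k$ and have equally many neighbors of each such color. The partition into colors is stable after at most $n-1$ rounds.

### 3.2 Message Passing Neural Networks

As in [1, Theorem 1], every node starts with $\mathbf h_v^{(0)}=1$. Layer $k$ computes
$$
\mathbf h_v^{(k)}=f^{(k)}\Big(\sum_{u\in V}\mathbf S_{vu}\,\mathbf h_u^{(k-1)}\Big).
$$
A *fully-connected map* has the form $\mathbf x\mapsto\operatorname{ReLU}(\mathbf W\mathbf x+\mathbf b)$. We consider the following two models.

| Model | Aggregation matrix $\mathbf S$ | Update $f^{(k)}$ |
|---|---|---|
| GIN-$\epsilon$ [2] | $\mathbf A+\theta\mathbf I$, where $\theta=1+\epsilon>0$ is fixed | two fully-connected maps |
| GCN [4] | $\mathbf D^{-1/2}(\mathbf A+\mathbf I)\mathbf D^{-1/2}$ | one fully-connected map |

The *number of biases* of a network is the number of nonzero entries in all of its vectors $\mathbf b$. A layer is *biased* if it contains such an entry. An unbiased layer is positively homogeneous, i.e., $f^{(k)}(c\mathbf x)=cf^{(k)}(\mathbf x)$ for $c>0$.

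A *channel* is one coordinate of $\mathbf h^{(k)}_v$, viewed as a function of $v$. A network *matches WL on $G$* if its last layer gives two nodes the same representation exactly when they have the same stable color.

Let $w_k=\mathbf S^k\mathbf 1$. For GIN-$0$, this vector counts walks of length $k$ in the graph with self-loops added. For GCN, it is the sum of normalized walks of [1]. In both models, all of its entries are positive.

## 4 How Many Biases Does an MPNN Need?

Let $\beta_\epsilon(n)$ be the least $b$ such that, on every graph with at most $n$ nodes, some GIN-$\epsilon$ with at most $b$ biases matches WL. The depth, width and weights may depend on the graph.

**Theorem 1.** *Let $\epsilon>-1$ and $n\ge70$.*

1. *If $\epsilon$ is not an integer, then $\beta_\epsilon(n)=1$.*
2. *If $\epsilon$ is an integer, then*
$$\frac{n}{20(1+\epsilon)}-4\;\le\;\beta_\epsilon(n)\;\le\; n-1 .$$

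Thus, no value of $\epsilon$ gives intermediate behavior, and the common choice $\epsilon=0$ is among the exceptional ones. The next two subsections sharpen the two parts of the theorem. All proofs are in the Appendix.

### 4.1 Can Every Bias Be Necessary?

For integer $\epsilon$, the number of biases defines a strict hierarchy between walk counts and WL.

**Theorem 2.** *Let $b\ge0$ and $\epsilon\ge0$ be integers.*

1. *There is a connected graph with $(1+\epsilon)(20b+70)$ nodes and maximum degree $17(1+\epsilon)$ that contains nodes $u,v$ with the following property. Every GIN-$\epsilon$ with at most $b$ biased layers satisfies $\mathbf h_u^{(k)}=\mathbf h_v^{(k)}$ for all $k$, while some GIN-$\epsilon$ with $b+1$ biases and $b+2$ layers separates $u$ and $v$.*
2. *There is a connected graph with $12b+42$ nodes and maximum degree $11$ that contains two nodes which some GCN separates, but which agree at every layer of every GCN with at most $b$ biased layers.*
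3. *For each of the two models, there are two connected graphs, of at most twice the above size and the same maximum degree, that WL distinguishes but that have the same multiset of representations at every layer of every network with at most $b$ biased layers.*

*The lower bounds still hold if biased layers apply arbitrary functions and the other layers apply arbitrary positively homogeneous functions.*

We describe the idea for GIN-$0$. The graph is a chain of levels. Each node has a sign and is either light or heavy, and the two signs differ structurally only at the start of the chain. Light nodes send forward to nodes of their own sign, and heavy nodes send forward to nodes of the opposite sign. Every node receives from twice as many light nodes as heavy nodes.

As long as a heavy representation is exactly twice the corresponding light one, the two signs at the next level receive equal sums. A homogeneous update cannot change this factor of two. A bias can, but the following aggregation restores it. The sign therefore advances by one level per biased layer.

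Since the representations agree at all layers, concatenating the layers [14] does not help. By part 3, neither does any readout function.

### 4.2 Can One Bias Replace All the Others?

The obstruction disappears as soon as $\epsilon$ leaves the integers.

**Theorem 3.** *Let $\epsilon>-1$ be a non-integer and let $G$ be any graph.*

1. *Suppose that $\epsilon$ is not a root of a monic quadratic polynomial with integer coefficients, as is the case for every rational non-integer. Then there is a GIN-$\epsilon$ whose only bias is in its first layer and whose $k$-th layer spans all functions of the WL color after round $k$, for every $k$.*
2. *For each remaining non-integer $\epsilon$, some GIN-$\epsilon$ with one bias still matches WL on $G$.*

The depth in part 1 is optimal, because $k$ layers of GIN are never stronger than $k$ rounds of WL. Applying part 1 to the disjoint union of all graphs up to a given size gives a single network that works for all of them. The proof shows that the network can rebuild a constant channel at every layer, and this channel takes the place of the missing biases.

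### 4.3 Which Graphs Need More Than One Bias?

We call two nodes $u,v$ a *scaled pair* if there is a constant $c\neq1$ such that $w_k(u)=c\,w_k(v)$ for all $k\ge1$. The graphs of Theorem 2 contain many scaled pairs, each formed by a light and a heavy node. Our last result shows that such pairs are needed in any construction of this kind.

**Theorem 4.** *Consider GIN-$\epsilon$ on any graph, or GCN on a connected graph. If there is no scaled pair, then a network with one bias and at most $2n^3+n$ layers matches WL. This applies whenever $\mathbf 1$ lies in the image of $\mathbf S$. In particular, it applies to GIN-$0$ and GCN whenever $-1$ is not an eigenvalue of $\mathbf A$.*

Observation 1 of [1] notes that nodes with different walk counts can collide at an individual layer. The proof of Theorem 4 bounds the number of such collisions and places the bias so as to avoid them.

## 5 Conclusion

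We determined how many biases GIN-$\epsilon$ needs in order to go from counting walks to matching WL. The answer is one if $\epsilon$ is not an integer and linear in the number of nodes if it is. GCN also needs linearly many biased layers.

These results concern what the models can represent in exact arithmetic. They do not bound the size of the weights or predict what training finds, so they are compatible with the experiments of [1]. The lower bounds also rely on the absence of residual connections, which could carry a constant channel from one layer to the next. The best constant in Theorem 1 and the best depth in Theorem 4 remain open.

## A Auxiliary Lemmas

### A.1 What One Layer Can Compute

Call a subspace $X\subseteq\mathbb R^V$ *positive* if it contains a vector $x$ with all entries positive. A *relation* of $X$ is a vector $e_u-ce_v$, with $u\ne v$, that is orthogonal to $X$. Necessarily $c=x(u)/x(v)>0$. Let $\overline X$ be the space of vectors orthogonal to all relations of $X$.

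The *classes* of $X$ are the maximal sets of nodes on which $g/x$ is constant for every $g\in X$. Two nodes are in the same class exactly when a relation joins them, so the vectors $x\mathbf 1_T$, with $T$ a class, form a basis of $\overline X$. The operation $X\mapsto\overline X$ is monotone and idempotent, and $X\subseteq\overline X$. If $\mathbf 1\in X$, then $\overline X$ consists of all functions that agree on every pair of nodes not separated by $X$.

**Lemma 1.** *Suppose that the channels of a layer span a positive space $U$. The next layer can be chosen so that its channels span any one of the following:*

- *(a) $\overline{\mathbf SU}$, using no bias;*
- *(b) $\overline{\mathbf SU}+\langle\mathbf 1\rangle$, using one bias;*
- *(c) $\overline{\mathbf SU+\langle\mathbf 1\rangle}$, using one bias for GIN-$\epsilon$ or one bias vector for GCN.*

*Proof.* Let $X$ be a positive space with a positive vector $x$ and $r$ classes. For a generic $g\in X$, the function $g/x$ takes distinct values $t_1<\dots<t_r$ on the classes. Choose $t_0<t_1$. The vectors $\operatorname{ReLU}(g-t_jx)$, for $0\le j<r$, lie in $\overline X$. They are nonzero and have strictly decreasing supports, so they form a basis of $\overline X$. Hence one fully-connected map without biases turns channels spanning $X$ into channels spanning $\overline X$.

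The aggregated channels span $\mathbf SU$. This space is positive because $\mathbf S$ is nonnegative with a positive diagonal. The aggregated channels are also nonnegative, so the first map of a GIN layer can copy them unchanged. This proves (a). For (b), append the channel $\operatorname{ReLU}(0+1)$ to the output. For (c), a GIN layer appends this channel in its first map. In a GCN layer with a bias vector, the pre-activations already range over $\mathbf SU+\langle\mathbf 1\rangle$. ∎

Let $C_k$ be the space of functions of the WL color after round $k$, and let $C=C_{n-1}$. In both models, $C$ is invariant under $\mathbf S$ and under node-wise maps. Every channel of every network therefore lies in $C$.

**Lemma 2.** *Let $R_0=\langle\mathbf 1\rangle$ and $R_{k+1}=\overline{\mathbf SR_k+\langle\mathbf 1\rangle}$. For GIN-$\epsilon$, we have $R_k=C_k$ for all $k$. For GCN on a connected graph, we have $R_{n-1}=C$.*

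*Proof.* Since $R_0\subseteq R_1$, monotonicity gives $R_k\subseteq R_{k+1}$ for all $k$. Hence $R_{k+1}=\overline{R_k+\mathbf SR_k}$. For GIN-$\epsilon$, this equals $\overline{R_k+\mathbf AR_k}$, which is one round of WL.

For GCN, counting dimensions shows that $R=R_{n-1}$ equals $R_n$, so $R$ is $\mathbf S$-invariant. By the Perron–Frobenius theorem, $\mathbf S^k\mathbf 1$ converges to a positive multiple of $\sqrt{d^+}$. Thus $d^+$ is constant on the classes of $R$, and $\mathbf A+\mathbf I=\mathbf D^{1/2}\mathbf S\mathbf D^{1/2}$ preserves $R$. Induction gives $C_k\subseteq R$ for all $k$. Finally, $R\subseteq C$ because $R$ is spanned by the channels of a network. ∎

### A.2 Avoiding Collisions

**Lemma 3.** *Let $\phi,g\in\mathbb R^V$, and write $\phi^\top\mathbf S^ig=\sum_\lambda c_\lambda\lambda^i$ using the spectral decomposition of $\mathbf S$, with $c_\lambda=0$ outside the spectrum. On the positive integers of a fixed parity, this sequence either vanishes identically or has at most $n-1$ zeros. It vanishes at all odd $i$ exactly when $c_\lambda=c_{-\lambda}$ for all $\lambda$.*

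*Proof.* On a fixed parity, the sequence equals $\sum_{\lambda>0}(c_\lambda\pm c_{-\lambda})\lambda^i$, with the minus sign for odd $i$. By Rolle's theorem and induction, a real exponential sum with $r\ge1$ nonzero terms and distinct positive bases has at most $r-1$ real zeros. ∎

**Lemma 4.** *Let $N=\binom n2(n-1)$. For all but at most $N$ odd $j\ge1$, the following holds for all but at most $N$ even $k\ge2$:*
$$
\text{every relation of }\langle w_j,w_k\rangle\text{ is a relation of }M:=\langle w_1,w_2,\dots\rangle. \tag{1}
$$

*Proof.* For a pair $u,v$, let $r_i=w_i(u)/w_i(v)$. We need $r_j\neq r_k$ for every pair whose sequence $(r_i)_{i\ge1}$ is not constant, and we consider only these pairs.

Suppose that $r_i$ has a constant value $c$ at the even indices. Then $w_i(u)-cw_i(v)$ does not vanish at all odd indices, so at most $n-1$ odd $j$ have $r_j=c$. Exclude these values of $j$ for all such pairs.

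For any remaining $j$ and any pair, the sequence $w_i(u)-r_jw_i(v)$ does not vanish at all even indices. By Lemma 3, each pair then excludes at most $n-1$ values of $k$. ∎

Since $\mathbf S$ is symmetric, it is injective on its image. We will use the following consequence:
$$
\text{if } Z\subseteq\operatorname{im}\mathbf S\text{ and }\mathbf SZ\subseteq Z,\text{ then }\mathbf SZ=Z. \tag{2}
$$

## B Proof of Theorem 2

### B.1 The Graphs

We use $p=2$ for GIN and $p=1$ for GCN. Let $H$ consist of two adjacent *heavy* nodes, each joined to all nodes of its own two disjoint copies of $K_p$. The $4p$ nodes of these cliques are *light*. Set $s(a)=1$ and $\tau(a)=+1$ for light $a$, and $s(a)=2$ and $\tau(a)=-1$ for heavy $a$. For every node $a$ of $H$, the set $\mathcal N^+(a)$ contains $p\,s(a)$ light nodes and $s(a)$ heavy nodes.

Let $m=b+3$. The nodes of $G$ are the triples $(i,\sigma,a)$ with *level* $0\le i\le m$, *sign* $\sigma\in\{+,-\}$ and $a\in V(H)$, except that level $0$ has only the sign $+$. The edges join

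- $(i,\sigma,a)$ and $(i,\sigma,a')$, whenever $aa'$ is an edge of $H$;
- $(i,\sigma,a)$ and $(i+1,\sigma\tau(a),a')$, whenever $i<m$ and $a'\in\mathcal N^+(a)$.

The graph is connected and has $(4p+2)(2b+7)$ nodes.

Consider a function $g$ that takes a value $\alpha_i^\sigma$ on the light nodes and $\gamma_i^\sigma$ on the heavy nodes of level $i$ and sign $\sigma$. Set both values to zero where there are no nodes. With $\mathbf B=\mathbf A+\mathbf I$, we have
$$
(\mathbf Bg)(i,\sigma,a)=s(a)\Big[\big(p\alpha_{i-1}^{\sigma}+\gamma_{i-1}^{-\sigma}\big)+\big(p\alpha_i^\sigma+\gamma_i^\sigma\big)+\big(p\alpha_{i+1}^{\sigma\tau(a)}+\gamma_{i+1}^{\sigma\tau(a)}\big)\Big]. \tag{3}
$$
Taking $g=\mathbf 1$ gives the following values of $d^+/s$.

| | levels $0$ and $m$ | level $1$, sign $+$ | level $1$, sign $-$ | other levels |
|---|---|---|---|---|
| $p=2$ | 6 | 8 | 7 | 9 |
| $p=1$ | 4 | 5 | 5 | 6 |

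The maximum degrees are therefore $17$ and $11$. In both graphs, the degree of a node determines whether it is light.

For $j\ge0$, let $F_j$ be the space of functions of the above form that do not depend on the sign at levels $i>j$. For $\kappa>0$, let $L_j^\kappa\subseteq F_j$ be the subspace in which also $\gamma_i^\sigma=\kappa\alpha_i^\sigma$ for all $i\ge j$ and both signs.

**Lemma 5.** *We have $\mathbf BF_j\subseteq L_{j+1}^2$ and $\mathbf BL_j^p\subseteq L_j^2$.*

*Proof.* Let $g\in F_j$. By (3), $\mathbf Bg$ depends on $a$ only through whether $a$ is light. For $i\ge j$, the last parenthesis in (3) depends on neither $\sigma$ nor $a$. At these levels, the heavy value of $\mathbf Bg$ is therefore twice the light value. For $i>j+1$, none of the three parentheses depends on $\sigma$. This proves the first inclusion.

At level $j+1$, only the first parenthesis can depend on $\sigma$. If $g\in L_j^p$, it equals $p(\alpha_j^++\alpha_j^-)$ for both signs. This proves the second inclusion. ∎

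### B.2 The Lower Bound

For GIN-$0$, put $L_j=L_j^2$. For GCN, put $L_j=L_j^{\sqrt2}$. In both cases,
$$
\mathbf SF_j\subseteq L_{j+1}\qquad\text{and}\qquad\mathbf SL_j\subseteq L_j. \tag{4}
$$
For GIN-$0$, this is Lemma 5. For GCN, $d^+/s$ depends only on the level. Hence $\mathbf D^{-1/2}$ preserves $F_j$ and maps $L_j^\kappa$ to $L_j^{\kappa/\sqrt2}$, and (4) follows from Lemma 5 with $p=1$.

We claim that if exactly $j$ layers before layer $k$ are biased, then all aggregated channels entering $f^{(k)}$ lie in $L_{j+1}$. This holds for $k=1$ because $\mathbf 1\in F_0$. Assume that it holds for $k$.

- If layer $k$ is positively homogeneous, its output channels remain in $L_{j+1}$. By (4), so do the next aggregated channels.
- If layer $k$ is biased, its output channels lie in $F_{j+1}$, since equal inputs give equal outputs. By (4), the next aggregated channels lie in $L_{j+2}$.

This proves the claim. With at most $b$ biased layers, every channel therefore lies in $F_{b+1}$. Fix a light node $a$ of $H$. The nodes
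$$u=(b+2,+,a)\qquad\text{and}\qquad v=(b+2,-,a)$$
have equal representations at every layer.

### B.3 Separating the Two Nodes

Call a walk *light* if all of its nodes are light. Such a walk never changes sign, and it can move from $(i,\sigma,a)$ to $(i\pm1,\sigma,a)$ whenever that node exists. By induction on $r$, the WL color of a node after round $r+1$ determines the degree sequences of the walks of length $r$ that start there.

**GIN-$0$.** The nodes with $d^+=8$ are exactly the light nodes of level $1$ and sign $+$. A light walk of length $b+1$ leads from $u$ to such a node, and no light walk from $v$ does. Hence $C_{b+2}$ separates $u$ and $v$. By Lemmas 1(c) and 2, the first $b+1$ layers can span $C_{b+1}$ using $b+1$ biases. Since $C_{b+2}=\overline{\mathbf SC_{b+1}+\langle\mathbf 1\rangle}$, the space $\mathbf SC_{b+1}$ already separates $u$ and $v$. One further unbiased layer suffices.

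**GCN.** Call an edge *marked* if its endpoints have $d^+=2p+2$ and $d^+=3p+2$. For either value of $p$, the marked edges are exactly the edges between light nodes of levels $0$ and $1$, because $m\ge3$. All of them have sign $+$. A light walk from $u$ reaches a marked edge, and no light walk from $v$ does. Hence $u$ and $v$ have different stable colors, and some GCN separates them by Lemmas 1(c) and 2.

### B.4 Pairs of Graphs

Take two copies of $G$ and identify their last levels, including the edges inside that level. In $G^{=}$, we identify $(m,\sigma,a)$ with $(m,\sigma,a)$. In $G^{\times}$, we identify it with $(m,-\sigma,a)$.

A function in $F_{b+1}$ does not depend on the sign at levels $m-1$ and $m$. Placing it on both copies therefore defines a function on either graph. On such functions, $\mathbf B$ acts by (3), except that the first parenthesis is doubled at level $m$. In particular, $d^+/s=3p+3$ at that level. This rule is the same in both graphs, and it leaves the proofs of Lemma 5 and (4) unchanged for $j\le b+1$. By the induction in B.2, a network with at most $b$ biased layers produces the same values $\alpha_i^\sigma,\gamma_i^\sigma$ in both graphs, in every channel. The multisets of representations are thus equal.

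In $G^{=}$, no light walk from a node of sign $-$ reaches a marked edge. In $G^{\times}$, every light node reaches a marked edge by a light walk, passing to the other copy if necessary. Some stable color therefore occurs in $G^{=}$ and not in $G^{\times}$.

### B.5 Other Integer Values of $\epsilon$

In the graphs for $p=2$, replace each node by $\theta=1+\epsilon$ pairwise nonadjacent copies and each edge by a complete bipartite graph. All neighbor counts are multiplied by $\theta$, so in every round the WL classes are the sets of copies of the original classes. On functions that are constant on copies, the new matrix $\mathbf A+\theta\mathbf I$ acts as $\theta\mathbf B$. The inclusions (4) and all arguments above therefore still apply. ∎

## C Proof of Theorem 3

### C.1 Part 1

By Lemmas 1(c) and 2, the first layer can span $C_1$ using one bias. By Lemma 1(a), it remains to show that $\overline{\mathbf SC_k}=C_{k+1}$ for $k\ge1$.

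Let $e_u-ce_v$ be a relation of $\mathbf SC_k$. Suppose that $u$ and $v$ lie in different color classes $P$ and $Q$ after round $k$. Applying the relation to $\mathbf S\mathbf 1_P$ and $\mathbf S\mathbf 1_Q$ gives
$$
\theta+n_1=c\,n_2,\qquad n_3=c\,(\theta+n_4),
$$
where the integers $n_i$ count neighbors. Then $(\theta+n_1)(\theta+n_4)=n_2n_3$, contrary to the assumption on $\epsilon$.

Thus $u$ and $v$ have the same color, and hence the same degree. Applying the relation to $\mathbf S\mathbf 1$ now gives $c=1$. It follows that $\mathbf 1\in\overline{\mathbf SC_k}$, and so
$$\overline{\mathbf SC_k}=\overline{\mathbf SC_k+\langle\mathbf 1\rangle}=C_{k+1}.\qquad∎$$

### C.2 Part 2

Here $\theta$ is a quadratic irrational. We write $z'$ for the conjugate of $z\in\mathbb Q(\theta)$. Let $\delta=w_1=d+\theta$, and note that any two distinct values of $\delta$ have an irrational ratio. Let
$$Z=\sum_{i\ge1}\mathbf S^iC_1 .$$
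By (2), $\mathbf SZ=Z$. We first construct a layer whose span contains $\overline Z$, and then continue from it without biases.

**Placing the bias.** By Lemmas 3 and 4, we can choose a large odd $j$ and then a large even $k>j$ such that (1) and the following two conditions hold.

- (i) Let $\phi=e_u-\frac{\delta(u)}{\delta(v)}e_v$ for any two nodes, and let $g$ be the indicator of the nodes of any one degree. If $\phi^\top\mathbf S^jg=0$, then $\phi^\top\mathbf S^ig=0$ for all odd $i$.
- (ii) For the odd number $t=k-j$, nodes of different degrees have different values of $w_t$.

Use Lemma 1(c) at layer $t$ and Lemma 1(a) at every other layer. Let $U_i$ be the span of layer $i$. Then $U_t=\overline{\langle w_t,\mathbf 1\rangle}$, which contains $C_1$ by (ii). Hence $U_k\supseteq\overline X$, where $X=\mathbf S^jC_1+\langle w_k\rangle$.

**Every relation of $X$ is a relation of $Z$.** Let $\phi=e_u-ce_v$ be a relation of $X$. Since $w_j,w_k\in X$, property (1) gives $\phi\perp M$. In particular, $c=\delta(u)/\delta(v)$. Put $\phi'=e_u-c'e_v$.

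Fix a degree indicator $g$. Let $\mathbf E_\lambda$ be the spectral projections of $\mathbf A$, and define
$$\mu(\lambda)=\phi^\top\mathbf E_\lambda g,\qquad\nu(\lambda)=\phi'^{\top}\mathbf E_\lambda g .$$
By (i), $\phi^\top(\mathbf A+\theta\mathbf I)^ig=0$ for all odd $i$. Conjugating gives $\phi'^\top(\mathbf A+\theta'\mathbf I)^ig=0$ for all odd $i$. Lemma 3, whose proof applies to any real symmetric matrix, shows that $\mu$ is symmetric about $-\theta$ and $\nu$ is symmetric about $-\theta'$.

If $d(u)=d(v)$, then $c=1$ and $\mu=\nu$. A function that is symmetric about two distinct points is periodic. Since $\mu$ has finite support, $\mu=0$.

If $d(u)\ne d(v)$, then $c\neq c'$, so $\langle\phi,\phi'\rangle=\langle e_u,e_v\rangle$. The condition $\phi\perp M$ and its conjugate show that both $\phi$ and $\phi'$ are orthogonal to
$$\mathbf A^i(\mathbf A+\theta\mathbf I)(\mathbf A+\theta'\mathbf I)\mathbf 1\qquad\text{for all } i\ge0 .$$
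The same then holds for $e_u$, so $(\lambda+\theta)(\lambda+\theta')(\mathbf E_\lambda\mathbf 1)(u)=0$ for every $\lambda$. Let $\rho\ge0$ be the largest eigenvalue of the component of $u$. The Perron–Frobenius theorem gives $(\mathbf E_\rho\mathbf 1)(u)>0$, and hence $\rho=-\theta'$. The same argument applies to $v$.

Thus $\nu$ vanishes to the right of $-\theta'$, and by symmetry it is supported on $\{-\theta'\}$. Therefore $\phi'^\top(\mathbf A+\theta'\mathbf I)^ig=0$ for all $i\ge1$, and we can conjugate these identities back.

In both cases, $\phi^\top\mathbf S^ig=0$ for all $i\ge1$. We conclude that $U_k\supseteq\overline Z$.

**Continuing without biases.** Let $Y_0=\overline Z$ and $Y_{i+1}=\overline{\mathbf SY_i}$, so that $Y_i\subseteq U_{k+i}$. Since $\mathbf SZ=Z$, we have $Y_0\subseteq Y_1$. By monotonicity the sequence increases, and thus $Y_{i+1}\supseteq Y_i+\mathbf AY_i$. Each $Y_i$ contains $\delta$, so it is spanned by the vectors $\delta\mathbf 1_T$, with $T$ a class of $Y_i$. Two nodes agree on $Y_i$ exactly when they have the same class and the same degree.

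Each class contains at most two degrees. Indeed, suppose that $v_1,v_2,v_3$ lie in one class and have distinct degrees. Let $g$ indicate the nodes of degree $d(v_1)$. Since $\mathbf Sg\in Z$, the function $(\mathbf Sg)/\delta$ has the same value at all three nodes, and this value is positive at $v_1$. The values of $\mathbf Sg$ at $v_2$ and $v_3$ are integers. Hence $\delta(v_2)/\delta(v_3)$ is rational, a contradiction.

We now show by induction that nodes which agree on $Y_i$ have the same color after round $i$. This is trivial for $i=0$. Suppose that $u$ and $v$ agree on $Y_{i+1}$. Then they agree on $Y_i$, and on $\mathbf A(\delta\mathbf 1_T)$ for every class $T$ of $Y_i$. The at most two values of $\delta$ on $T$ are linearly independent over $\mathbb Q$, so $u$ and $v$ have equally many neighbors of each degree in $T$. By the induction hypothesis, they share a color after round $i$ and have equally many neighbors of each such color. This completes the induction.

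Layer $k+n-1$ therefore matches WL. ∎

## D Proof of Theorem 4

Since $2N+1\le n^3$, Lemma 4 gives an odd $j\le n^3$ and an even $k$ with $j<k\le2n^3$ that satisfy (1). Use Lemma 1(b) at layer $t=k-j$ and Lemma 1(a) at every other layer. Let $U_i$ be the span of layer $i$.

The space $U_t$ contains $w_t$ and $\mathbf 1$. Hence
$$U_k\supseteq\overline{\langle w_k,w_j\rangle}\supseteq\overline M .$$
By (2), $\mathbf SM=M$, so the span of every later layer also contains $\overline M$. The absence of scaled pairs says exactly that $\mathbf 1\in\overline M$. Therefore $\mathbf 1\in U_i$ and $U_{i+1}=\overline{\mathbf SU_i+\langle\mathbf 1\rangle}$ for all $i\ge k$. Induction gives $U_{k+i}\supseteq R_i$, and Lemma 2 gives $U_{k+n-1}=C$.

If $\mathbf 1\in\operatorname{im}\mathbf S$, we apply (2) to $M+\langle\mathbf 1\rangle$ and obtain $M+\langle\mathbf 1\rangle=\mathbf S(M+\langle\mathbf 1\rangle)=M$. Thus $\mathbf 1\in M$, and there is no scaled pair. ∎

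## E Proof of Theorem 1

Let $\epsilon$ be an integer. Lemmas 1(c) and 2 give $\beta_\epsilon(n)\le n-1$. If $n\ge70\theta$, Theorem 2 with $b=\lfloor(n/\theta-70)/20\rfloor$ gives
$$\beta_\epsilon(n)\ge b+1\ge \frac{n}{20\theta}-4 .$$
For smaller $n$, the claimed lower bound is negative.

Now let $\epsilon$ be a non-integer. Theorem 3 gives $\beta_\epsilon(n)\le1$. For the lower bound, take the graph of Appendix B with $p=2$ and $b=0$, which has $70$ nodes. By (4), every vector $(\mathbf A+\mathbf I)^k\mathbf 1$ agrees at $u$ and $v$. The same therefore holds for every $w_k=(\mathbf A+\theta\mathbf I)^k\mathbf 1$. As in [1], homogeneity and induction show that a network without biases has $\mathbf h_y^{(k)}=w_k(y)\,\mathbf z_k$ for all nodes $y$, where $\mathbf z_k$ does not depend on $y$. Such a network cannot separate $u$ and $v$, although WL does. ∎
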